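# Trapdoors and the Sample Complexity of Adversarially Robust PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diochnos, Mahloujifar and Mahmoody (2019) showed that learning Gaussian half spaces takes exponentially many examples when an attacker may push test instances into the error region. Their attackers are computationally unbounded. Their definition of a *hybrid* attack also lets the poisoning phase pass a *state* to the evasion phase, although their proofs never use it. We ask how much of the lower bound survives when the evasion phase must run in polynomial time, and whether the state then matters.

We first study a random half space in dimension $n$, with Gaussian instances stored to $C\log n$ bits per coordinate for a constant $C\ge20$. Against unbounded attackers the sample complexity is $2^{\Theta(n\log n)}$. Against polynomial-time attackers it is $2^{\log^{3\pm o(1)}n}$. The lower bound is unconditional, and the upper bound assumes that known worst-case lattice algorithms are nearly optimal. A lattice assumption is unavoidable: learning from $2^{o(n\log n)}$ examples for every $C$ is *equivalent* to the worst-case hardness of approximating shortest independent vectors within polynomial factors.

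We then show that the state acts as a trapdoor. Without it, the quasi-polynomial learner survives even an unbounded poisoner who controls a small fraction of the data. With it, the full lower bound $2^{\Omega(n\log n)}$ returns, even if no training example is changed.

**Contents.** 1 Introduction · 2 Defining Robust PAC Learning against Efficient Attacks · 3 Bounds for PAC Learning under Efficient Evasion and Hybrid Attacks · 4 Extensions · 5 Conclusion and Open Questions

## 1 Introduction

A learner receives examples labeled by a concept $c$ and outputs a hypothesis $h$. An evasion attacker then receives a test instance $x$ and replaces it with a nearby $\tilde x$. Under the *error-region* definition (Diochnos et al., 2018), the attack succeeds if $h(\tilde x)\ne c(\tilde x)$.

Diochnos, Mahloujifar and Mahmoody (2019), henceforth DMM, proved that resisting all sublinear perturbations can require $2^{\Omega(n)}$ examples. Their running example is half spaces under the isotropic Gaussian, where the bound holds for at least half of all concepts. They also ruled out learning altogether when a poisoner first removes an inverse polynomial fraction of the data. Gourdeau et al. (2022) gave lower bounds exponential in the perturbation budget on the Boolean cube.

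**The cost of finding an error.** These proofs show that a misclassified point exists near $x$, but give no efficient way to find it. For product distributions under Hamming distance, Mahloujifar and Mahmoody (2019) and Etesami et al. (2020) made concentration of measure algorithmic. Their attacks take time polynomial in the inverse risk of $h$, so in polynomial time they do not reach hypotheses of negligible risk. In the other direction, Garg et al. (2020) used digital signatures to construct tasks on which efficient attackers are weaker than unbounded ones. Neither line of work says how many examples half spaces require against efficient attackers.

**The state of a hybrid attack.** In DMM's definition, the poisoner may leave a message for the evasion attacker. Their own attack has no need for it, since an unbounded attacker who knows $c$ and $h$ already acts optimally. For an efficient attacker this is no longer clear. Our question is the following.

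> *How many examples does robust learning of half spaces need if the evasion attacker must compute its perturbation in polynomial time? Does the answer change if the poisoner can leave it a message?*

### 1.1 Our Contribution

To discuss running time, we store instances with $p$ bits after the binary point. We draw the half space at random, as in DMM's treatment of typical concepts. The attacker knows both $c$ and $h$. In this overview, $20\log n\le p=O(\log n)$.

**Result 1: the sample complexity against efficient evasion is quasi-polynomial.** Against unbounded attackers, $2^{\Theta(n\log n)}$ examples are necessary and sufficient. Up to the constant in the exponent, this is the cost of memorizing every relevant instance. Against polynomial-time attackers,
$$2^{\Omega(\log^3n/\log\log n)}\ \text{ examples are necessary, and }\ 2^{\log^{3+\varepsilon}n}\ \text{ suffice.}$$
The lower bound uses one fixed attacker and holds for all learners and almost all concepts. The upper bound assumes that block reduction is a nearly optimal algorithm for the shortest independent vectors problem (SIVP).

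Both bounds come from reductions between attacks and lattice algorithms. Together, the reductions show that robust learning from $2^{o(n\log n)}$ examples, at every such precision, is possible exactly when SIVP is hard to approximate within polynomial factors. This is the assumption behind Ajtai's (1996) one-way function. When it holds, $2^{n^\varepsilon}$ examples already suffice.

Let $w$ be the normal vector of the half space. The proofs study short grid vectors that are almost orthogonal to $w$. **(I)** An attacker who *finds* enough of them can place points so close to the boundary that the training set does not determine their labels. **(II)** Their *existence* lets a learner recover the direction of $w$ far more accurately than the grid spacing. The learner then rounds its estimate, so that $h$ reveals nothing beyond $w$. Every error of this $h$ is itself a short vector almost orthogonal to $w$.

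**Result 2: the state restores the exponential lower bound.** Without a state, our learner tolerates an unbounded poisoner who changes a $2^{-\log^{3+\varepsilon}n}$ fraction of the data, and the exponent $3$ is optimal. Now allow a state, and restrict the poisoner to time polynomial in the size of the training set. Then every learner with at most $n^n$ examples fails, even though the training set is left intact. Removing an $n^{-n}$ fraction of it rules out learning at every sample size.

**Closest earlier work.** Vafa and Vaikuntanathan (2025) showed, under a lattice assumption, that it is hard to find $z\in\{\pm1\}^n$ with $|\langle w,z\rangle|\le2^{-\log^{3+\varepsilon}n}$ for Gaussian $w$. The last step of our upper bound adapts their reduction, which follows Ajtai (1996) and Micciancio and Regev (2007), to larger coefficients. We do not claim that step as new. See also Brakerski and Vaikuntanathan (2015), and Bogdanov et al. (2025) for related hardness on integer grids.

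Finding approximate integer relations by lattice reduction goes back to Lenstra et al. (1982). Rounding in a short basis is due to Babai (1986), and short bases are standard trapdoors (Goldreich et al., 1997; Gentry et al., 2008). Rounding an estimate to make it independent of the sample is familiar from replicable learning (Impagliazzo et al., 2022).

Within robust learning, Degwekar et al. (2019) use a lattice trapdoor as a robust classifier that is hard to learn, and Goldwasser et al. (2022) study backdoors planted by a dishonest learner. Here the learner is honest and the trapdoor belongs to the ground truth. Gourdeau (2023) studies precision-bounded adversaries for learners with local equivalence queries.

**Remark 1.1 (What is being counted).** Like DMM, we count the learner's examples and do not bound its time. Our learner therefore has more resources than the evasion attackers it resists. The unconditional lower bound shows that this is necessary.

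## 2 Defining Robust PAC Learning against Efficient Attacks

**Notation.** Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $\hat w=w/\|w\|$. Floors and rounding act on each coordinate of a vector. Throughout, $n$ is sufficiently large.

**The problem.** Fix an integer $p$ with $20\log n\le p\le n$. The instance space is $\mathcal X=2^{-p}\mathbb Z^n$. The distribution $D$ rounds a sample of $\mathcal N(0,I_n)$ to the nearest point of $\mathcal X$. The concepts are $c_w(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=+1$. The risk of $h$ is $\Pr_{x\gets D}[h(x)\ne c_w(x)]$. A learner may output any function $h:\mathcal X\to\{\pm1\}$.

**Evasion attacks.** An evasion attacker maps $x$ to some $\tilde x\in\mathcal X$ with $\|\tilde x-x\|\le b$. Our results hold for every budget
$$\log n\le b\le\sqrt n.$$
Typical instances have norm about $\sqrt n$. In DMM's scaling, where they have norm $n$, these budgets range from $\tilde O(\sqrt n)$ to $n$.

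The attacker can read the binary digits of $w$. Our attacks use only oracle access to $h$, while our learner remains secure when the attacker has the description of $h$.

**Hybrid attacks.** A hybrid attack is a pair $\mathsf A=(\mathsf A_1,\mathsf A_2)$. The poisoner $\mathsf A_1$ sees $w$ and a training set $\mathcal S$ of size $m$. It outputs a set $\tilde{\mathcal S}$ and a string $\mathsf{st}$, which is passed to the evasion attacker $\mathsf A_2$. The attack has *rate* $\nu$ if it removes at most $\nu m$ examples and adds at most $\nu m$ arbitrarily labeled ones. It is *stateless* if $\mathsf{st}$ is empty. A pure evasion attack is a stateless attack of rate $0$.

**Definition 2.1 (Robust learning of a typical concept).** Draw $w\gets\mathcal N(0,I_n)$ and $\mathcal S\gets(D,c_w(D))^m$. Let $(\tilde{\mathcal S},\mathsf{st})\gets\mathsf A_1[w](\mathcal S)$ and $h\gets L(\tilde{\mathcal S})$. Finally, draw $x\gets D$ and $\tilde x\gets\mathsf A_2[w,h,\mathsf{st}](x)$. Put
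$$\mathsf{Succ}(L,\mathsf A)=\Pr[h(\tilde x)\ne c_w(\tilde x)].$$
The learner $L$ *resists* $\mathsf A$ if this tends to $0$ as $n\to\infty$. The attack *defeats* $L$ if it tends to $1$.

This quantity is the expected adversarial risk. By Markov's inequality, resisting gives PAC learning with error and failure probability $o(1)$, for all but an $o(1)$ fraction of concepts. Being defeated means that, for all but an $o(1)$ fraction of concepts, the adversarial risk is $1-o(1)$ with probability $1-o(1)$.

**Computation.** Algorithms are randomized and may take advice that depends only on the dimension. In particular, the advice cannot depend on $w$. As usual in lattice reductions, we describe Gaussian sampling as exact. Simulating it with polynomially many bits, in $n$, the input length and the attacker's time, changes probabilities by $2^{-\Omega(n)}$.

## 3 Bounds for PAC Learning under Efficient Evasion and Hybrid Attacks

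We begin with the facts about lattices that we use.

**Notation.** For a full-rank lattice $\Lambda\subset\mathbb R^d$, let $\lambda_i(\Lambda)$ be the least $r$ such that $\Lambda$ has $i$ linearly independent vectors of length at most $r$. Let $\Lambda^*$ be the dual lattice. Given a basis of $\Lambda\subseteq\mathbb Z^d$, the problem $\mathrm{SIVP}_\gamma$ asks for $d$ independent vectors of $\Lambda$ of length at most $\gamma\lambda_d(\Lambda)$. An algorithm solves it *at cost $\tau$* in dimension $d$ if, on every basis of bit length $N$, it succeeds with probability $2/3$ in time $\tau\cdot\mathrm{poly}(N)$. Repeating and keeping the best valid answer reduces the failure probability exponentially.

**Lemma 3.1 (Known facts).**

1. (Banaszczyk, 1993.) $\lambda_d(\Lambda)\lambda_1(\Lambda^*)\le d$.
2. (Micciancio and Regev, 2007, Lemmas 3.3 and 4.1.) If $d\le n$ and $\sigma\ge n\lambda_d(\Lambda)$, then $\mathcal N(0,\sigma^2I_d)$ modulo $\Lambda$ is within statistical distance $2^{-n}$ of uniform.
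3. (Micciancio and Goldwasser, 2002, Section 7.1.) Given a basis and $d$ independent lattice vectors of length at most $r$, one can compute in polynomial time a basis whose vectors have length at most $\sqrt d\,r$.
4. (Micciancio and Voulgaris, 2013.) $\mathrm{SIVP}_1$ is solvable at cost $2^{O(d)}$.
5. (Block reduction: Schnorr, 1987; Gama and Nguyen, 2008; Aggarwal et al., 2020.) For $2\le k\le d$, $\mathrm{SIVP}_\gamma$ with $\gamma=\sqrt d\,k^{O(d/k)}$ is solvable at cost $2^{O(k)}$. The factor $\sqrt d$ comes from the standard reduction to the shortest vector problem (see Stephens-Davidowitz, 2015).

We consider two worst-case assumptions.

**Assumption A.** For every constant $C$, no algorithm of cost $\mathrm{poly}(d)$ solves $\mathrm{SIVP}_{d^C}$ in infinitely many dimensions $d$.

**Assumption B.** For every $\varepsilon>0$ and all $\gamma(d),\tau(d)\ge2$ with $\log\gamma\cdot\log\tau\le d^{1-\varepsilon}$, no algorithm of cost $\tau$ solves $\mathrm{SIVP}_\gamma$ in infinitely many dimensions $d$.

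Assumption B says that the trade-off in Lemma 3.1(5) is nearly optimal. The next theorem uses it only with $\gamma,\tau\le2^{d^{1/2-\varepsilon}}$, the range used by Vafa and Vaikuntanathan (2025).

**Theorem 3.2 (Robust PAC learning against efficient attacks).** Let $20\log n\le p=O(\log n)$ and $\varepsilon>0$. For a suitable absolute constant $\kappa>0$, put
$$M_-=2^{\kappa\log^3n/\log\log n},\qquad M_+=\big\lceil2^{\log^{3+\varepsilon}n}\big\rceil.$$

1. **Evasion attacks.**

   (a) *Unbounded attackers.* Some attacker defeats every learner with $m\le n^n$. Some learner with $m=2^{O(n\log n)}$ resists all attackers.

   (b) *Efficient attackers, lower bound.* Some polynomial-time attacker defeats every learner with $m\le M_-$.

   (c) *Efficient attackers, upper bound.* Under Assumption B, a proper learner with $m=M_+$ resists all polynomial-time attackers.

2. **Hybrid attacks in which $\mathsf A_2$ runs in time $\mathrm{poly}(n)$.**

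   (a) *Without a state.* Under Assumption B, the learner of Part 1(c) resists all stateless attacks of rate $1/M_+$, even if $\mathsf A_1$ is unbounded. Unconditionally, a stateless attack of rate $1/M_-$ that only removes examples defeats every learner, for every $m$.

   (b) *With a state.* There is an attack, with $\mathsf A_1$ running in time $\mathrm{poly}(n,m)$ and a state of $\mathrm{poly}(n)$ bits, that defeats every learner. If $m\le n^n$, it leaves the training set unchanged. Otherwise it removes at most an $n^{-n}$ fraction.

3. **Equivalence with lattice hardness.** The following are equivalent.

   (i) Assumption A holds.

   (ii) For all constants $C\ge20$ and $\alpha>0$, at precision $\lceil C\log n\rceil$, some learner with $m\le2^{n^\alpha}$ resists all polynomial-time evasion attackers.

   (iii) For every constant $C\ge20$, at precision $\lceil C\log n\rceil$, some learner with $m=2^{o(n\log n)}$ resists them all.

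The theorem follows from two unconditional lemmas, which hold for all $20\log n\le p\le n$. They relate sample complexity $2^{\Theta(pd)}$ to SIVP in dimension $d$ with approximation factor $2^{\Theta(p)}$.

**Lemma 3.3 (Lattice algorithms give attacks).** Let $2\le d\le n-1$ and $1\le\gamma\le2^p/n^{10}$, and put
$$M=\left(\frac{2^p}{\gamma n^{10}}\right)^d.$$
Suppose $\mathrm{SIVP}_\gamma$ is solvable at cost $\tau$ in dimension $d$. Then in time $\tau\cdot\mathrm{poly}(n)$ one can compute from $w$ a *trapdoor* of $O(d^2p)$ bits. Given the trapdoor, a $\mathrm{poly}(n)$-time evasion attacker has success $1-O(1/n)$ against every learner in each of the following cases.

(a) $m\le M$, and the training set is unchanged.

(b) $m$ is arbitrary, and a suitable poisoner first removes at most $m/M$ examples. The poisoner takes time $m\cdot\mathrm{poly}(n)$ and does not need the trapdoor.

In particular, if $\gamma\le2^{p/4}$, then $M\ge2^{pd/4}$.

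**Lemma 3.4 (Attacks give lattice algorithms).** Let $2\le d\le n/16$ and $m\ge2^{20pd}$. There is a proper learner $L$ with $m$ examples such that the following holds for an absolute constant $C_0$. Suppose $\mathsf A$ has rate at most $2^{-20pd}$, its state has at most $s$ bits, $\mathsf A_2$ runs in time $T$, and $\mathsf{Succ}(L,\mathsf A)\ge C_0/n$. Then $\mathrm{SIVP}_{2^{3p}}$ is solvable in dimension $d$ at cost $2^s\,\mathrm{poly}(n,T)$. The running time of $\mathsf A_1$ is unrestricted.

Both proofs use the following claim. For $w\in\mathbb R^d$ and $W\ge1$, define the norm
$$\|z\|_{w,W}^2=\|z\|^2+W^2\langle w,z\rangle^2.$$

**Claim 3.5.** Let $2\le d\le n$, $R\ge1$ and $1\le W\le R^d/n^3$. With probability $1-O(1/n)$ over $w\gets\mathcal N(0,I_d)$, there are $d$ independent vectors $z\in\mathbb Z^d$ with $\|z\|_{w,W}\le3dR$.

*Proof.* Let $V=(1+W^2\|w\|^2)^{1/2}$ and $\rho=1/(3R)$. The dual norm is
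$$\|y\|_*^2=\operatorname{dist}(y,\mathbb Rw)^2+\langle y,\hat w\rangle^2/V^2.$$
By Lemma 3.1(1), it suffices to rule out a nonzero $y\in\mathbb Z^d$ with $\|y\|_*\le\rho$. Any such $y$ satisfies $\operatorname{dist}(y,\mathbb Rw)\le\rho$ and $\|y\|\le\rho V$.

Condition on $\|w\|$. For fixed $y$, the squared sine of the angle between $y$ and $w$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution. Its distribution function at $t\le1$ is at most $t^{(d-1)/2}$, as one sees by rescaling the defining integral to $[0,1]$. Hence
$$\Pr[\operatorname{dist}(y,\mathbb Rw)\le\rho]\le(\rho/\|y\|)^{d-1}.$$
At most $2d(3k)^{d-1}$ integer vectors have $\|y\|_\infty=k$. Summing over $1\le k\le\rho V$ bounds the failure probability by $2d\rho V(3\rho)^{d-1}\le dV/R^d$. Since $\mathbb E V\le1+W\sqrt d$, the expectation of this bound is $O(1/n)$. ∎

We now prove the two lemmas, and then derive the theorem.

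### Proof of Lemma 3.3

The attacker will construct points whose labels encode digits of $w_n$ that the training set does not reveal.

Let $R=2^p/(\gamma n^6)$, and let $W$ be the largest power of two not exceeding $R^d/n^3$. Since $d\ge2$, we have $W\ge n^5M/2$. Let $K$ be the power of two in $[n,2n)$, and let $\eta=K^3/W=O(n^{-2})$. Define
$$a_i=\frac{\lfloor Ww_i\rfloor}{W}\quad(i<n),\qquad a_n=\eta\Big\lfloor\frac{w_n}{\eta}\Big\rfloor,\qquad g=w_n-a_n\in[0,\eta).$$
Write $a'=(a_1,\dots,a_{n-1},0)$. With probability $1-O(1/n)$,
$$\sqrt n/2\le\|a'\|\le\|a\|\le2\sqrt n,\qquad|a_d|\ge1/n,\qquad|a_n|\le\log n.\tag{1}$$

**Computing the trapdoor.** Identify $\mathbb Z^d$ with the integer vectors supported on the first $d$ coordinates, and let $\bar w=(w_1,\dots,w_d)$. Under (1), the map
$$\phi(z)=(z_1,\dots,z_{d-1},W\langle a,z\rangle)$$
sends $\mathbb Z^d$ to a full-rank integer lattice. Since $W|\langle a-w,z\rangle|\le\|z\|_1$, we have $\|\phi(z)\|=O(\sqrt n)\|z\|_{\bar w,W}$. Solving for $z_d$ and using (1) gives $\|z\|=O(n^{3/2})\|\phi(z)\|$.

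By Claim 3.5, $\lambda_d(\phi(\mathbb Z^d))=O(n^{3/2}R)$ with probability $1-O(1/n)$. Run the SIVP algorithm on this lattice. Its output vectors have length $O(\gamma n^{3/2}R)$, and their preimages have length $O(\gamma n^3R)=O(2^p/n^3)$. Scale the preimages by $2^{-p}$. With probability $1-O(1/n)$, this gives independent $\zeta_1,\dots,\zeta_d\in\mathcal X$, supported on the first $d$ coordinates, with
$$\|\zeta_i\|\le n^{-2},\qquad|\langle a,\zeta_i\rangle|\le n^{-2}/W.\tag{2}$$
These vectors are the trapdoor. They take $O(d^2p)$ bits and depend on $w$ only through $a$. If (1) or (2) fails, the trapdoor is empty and the attacker returns $x$.

**Moving to the boundary.** Given $x$, replace its last coordinate by $1$. Then move along $a'$ until the inner product with $a$ is zero, and round to the grid. Call the result $x'$. It satisfies $x'_n=1$ and $|\langle a,x'\rangle|\le n2^{-p}$.

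With probability $1-O(1/n)$, we have $\|x\|\le2\sqrt n$, and both $|x_n|$ and $|\langle a,x\rangle|/\|a\|$ are $O(\sqrt{\log n})$. In that case (1) gives $\|x'-x\|=O(\sqrt{\log n})$.

For $1\le j<K$, put $t_j=-\langle a,x'\rangle-j\eta/K$, so that $|t_j|\le1/(2n)$. Write $(t_j/a_d)e_d=\sum_i\alpha_{ij}\zeta_i$, where $e_d$ is the $d$th unit vector, and set
$$y_j=x'+\sum_i\operatorname{round}(\alpha_{ij})\,\zeta_i\in\mathcal X.$$
By (1) and (2), $\|y_j-x'\|\le1$ and $|\langle a,y_j\rangle+j\eta/K|\le1/W$. Thus $\|y_j-x\|\le\log n\le b$ and $\|y_j\|_1\le3n$. The last coordinate of $y_j$ is still $1$, so
$$\big|\langle w,y_j\rangle-(g-j\eta/K)\big|\le4n/W.\tag{3}$$

Let $J=\lfloor Kg/\eta\rfloor$, which the attacker reads from the digits of $w_n$. Call *pattern $J$* the labeling that gives $y_j$ the label $+1$ exactly when $j\le J$. The attacker queries $h$ on every $y_j$ and outputs one, within its budget, on which $h$ differs from pattern $J$. If there is none, it outputs $x$.

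**The learner does not see $g$.** Consider the band
$$\mathcal B=\{u\in\mathcal X\setminus\{0\}:|\langle a,u\rangle|\le\eta\|u\|_1\}.$$
Since $\|w-a\|_\infty<\eta$, the concepts $c_w$ and $c_a$ agree outside $\mathcal B$. Every $u\in\mathcal B$ satisfies $|\langle w,u\rangle|\le2\eta\sqrt n\|u\|$. For fixed $u\neq0$, the variable $\langle w,u\rangle/\|u\|$ is standard normal. Therefore
$$\Pr_{w,\;u\gets D}[u\in\mathcal B]\le2\eta\sqrt n=O\!\left(\frac1{nM}\right).$$

In case (a), let $\mathcal S^\circ$ consist of the training instances labeled by $c_a$. A union bound shows that the learner receives $\mathcal S^\circ$ with probability $1-O(1/n)$.

In case (b), the poisoner removes all examples in $\mathcal B$ if there are at most $m/M$ of them, and otherwise does nothing. Let $\mathcal S^\circ$ consist of the training instances outside $\mathcal B$, labeled by $c_a$. By Markov's inequality, the learner again receives $\mathcal S^\circ$ with probability $1-O(1/n)$.

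In both cases it suffices to analyze $h^\circ=L(\mathcal S^\circ)$.

**Success of the attack.** Condition on $a$, the unlabeled training instances, $x$, and all coins, and assume (1), (2) and the bounds on $x$. This fixes $h^\circ$ and all the $y_j$. The conditional law of $w_n$ is a standard normal restricted to $[a_n,a_n+\eta)$, so $g$ has density $(1\pm o(1))/\eta$.

By (3), the true labels follow pattern $J$ unless $g$ is within $4n/W$ of a multiple of $\eta/K$. That event has probability $O(Kn/(W\eta))=O(1/n)$. The $K$ patterns are distinct, so $h^\circ$ agrees with at most one of them. It therefore agrees with pattern $J$ with probability at most $2/K$. Outside these two events, the attacker outputs a misclassified point. ∎

### Proof of Lemma 3.4

**Small risk implies a small angle.** We first show that, with probability $1-O(1/n)$ over $w$, every unit vector $v$ satisfies
$$\|v-\hat w\|\ge2^{-np/2}\quad\Longrightarrow\quad\Pr_{x\gets D}[c_v(x)\ne c_w(x)]\ge\|v-\hat w\|/20.\tag{4}$$
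These angles can be far below the grid spacing. To handle them, we compare $D$ with the Gaussian measure $\Phi$ using cells that are very thin in the direction $w$.

Apply Claim 3.5 in dimension $n$, with $R=2^p/n^4$ and $W=R^n/n^3\ge100\cdot2^{np/2}$. Assume also that $\|w\|\ge1$. Let $\mathcal P$ be the Voronoi cell of the lattice $\mathcal X$ in the norm $\|\cdot\|_{w,W}$. Rounding coefficients with respect to the vectors of the claim shows that $\mathcal P$ has radius at most $2^{-p}\cdot\frac n2\cdot3nR\le2/n^2$ in this norm. Hence
$$\|u\|\le2/n^2\quad\text{and}\quad|\langle\hat w,u\rangle|\le1/W\qquad\text{for all }u\in\mathcal P.$$

The cell $\mathcal P$ and the cube $[-2^{-p-1},2^{-p-1}]^n$ have equal volume, and both lie in the ball of radius $2/n^2$. For $\|x\|\le n+1$, the Gaussian density varies by a factor $1+O(1/n)$ on that ball around $x$. Thus $\Phi(x+\mathcal P)\le2D(x)$ for all such $x\in\mathcal X$.

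Put $\theta=\|v-\hat w\|\ge100/W$ and
$$\mathcal E=\{y:\|y\|\le n,\ \ \langle\hat w,y\rangle>1/W,\ \ \langle v,y\rangle<-1/W-2\theta/n^2\}.$$
The cone $\{\langle\hat w,y\rangle>0>\langle v,y\rangle\}$ has measure at least $\theta/(2\pi)$. Restricting the norm and removing two slabs gives
$$\Phi(\mathcal E)\ge(1-1/n)\frac{\theta}{2\pi}-\frac1W-\frac\theta{n^2}\ge\frac\theta{10}.$$
If $x+\mathcal P$ meets $\mathcal E$, the bounds on $\mathcal P$ give $\|x\|\le n+1$ and $\langle\hat w,x\rangle>0>\langle v,x\rangle$. These cells cover $\mathcal E$, so their centers have total mass at least $\theta/20$ under $D$. This proves (4).

**The learner.** Let $\ell=4pd$. The learner finds a unit vector $v$ that minimizes the number of errors on $\tilde{\mathcal S}$. It outputs the half space described by the integer vector $\lfloor2^\ell v\rfloor$.

Let $\nu\le2^{-5\ell}$ be the rate of the attack. The true concept makes at most $\nu m$ errors on $\tilde{\mathcal S}$, so $c_v$ makes at most $2\nu m$ errors on $\mathcal S$. By uniform convergence for classes of VC dimension $n$, with probability $1-1/n$ its risk is at most
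$$2\nu+O(\sqrt{n/m})=o(2^{-2\ell}).$$
Since $2\ell\le np/2$, implication (4) gives $\|v-\hat w\|<2^{-2\ell}$.

Each coordinate of $\hat w$ has density at most $\sqrt n$. The probability that some coordinate lies within $2^{-2\ell}$ of a multiple of $2^{-\ell}$ is therefore $O(n^{3/2}2^{-\ell})$. So with probability $1-O(1/n)$, whatever the poisoner does, the learner outputs exactly $\lfloor2^\ell\hat w\rfloor$. Call this hypothesis $h_w$. It can be computed from $w$ without running the learner or the poisoner.

**From an attack to an integer relation.** Suppose $h_w(\tilde x)\ne c_w(\tilde x)$. Then $\tilde x\ne0$ and $|\langle\hat w,\tilde x\rangle|\le2^{-\ell}\|\tilde x\|_1$. Except with probability $2^{-\Omega(n)}$, we have $\|w\|,\|x\|\le2\sqrt n$, and hence $\|\tilde x\|_1\le3n$. The integer vector $z=2^p\tilde x$ then satisfies, with room to spare,
$$0<\|z\|_1\le2^{2p},\qquad n|\langle w,z\rangle|\le2^{2p-\ell}\le q^{-d},\qquad\text{where }q=2^{3p}.\tag{5}$$

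Define an algorithm $F$ as follows. Given $w$, it computes $h_w$ and samples $x$. It runs $\mathsf A_2$ for $T$ steps on every state of at most $s$ bits, with the same coins each time. It returns a resulting $z$ that satisfies (5), if there is one.

One of these states is the one that $\mathsf A_1$ would have sent. So $F$ succeeds with probability at least $\mathsf{Succ}(L,\mathsf A)-O(1/n)$, which is at least $1/n$ for a suitable $C_0$. Its running time is $2^s\,\mathrm{poly}(n,T)$.

**From integer relations to SIVP.** This step follows Micciancio and Regev (2007) and Vafa and Vaikuntanathan (2025). Let $B$ be a basis of $\Lambda\subseteq\mathbb Z^d$ whose longest vector has length $\mu$. Put $\sigma=\mu/(2^{2p}n^3)$. One *trial* consists of the following steps.

1. Sample $y_1,\dots,y_n\gets\mathcal N(0,\sigma^2I_d)$, and let $t_i=B^{-1}y_i\bmod1\in[0,1)^d$.
2. With independent uniform $U_i\in[0,1)$, let $f_i=\sum_{j=1}^d\lfloor qt_{ij}\rfloor q^{-j}+q^{-d}U_i$.
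3. Sample each $w_i$ from $\mathcal N(0,1)$ conditioned on $nw_i\equiv f_i\pmod1$.
4. Run $F$ on $w$. If it returns $z$, put $Y=\sum_iz_iy_i$ and output $y=B\operatorname{round}(B^{-1}Y)\in\Lambda$.

Suppose $\mu>2^{3p}\lambda_d(\Lambda)$, and fix a hyperplane $H$ through the origin. We claim that, with probability at least $1/(3n)$, the trial outputs $y\notin H$ with $\|y\|\le\mu/n$.

*The input to $F$ is nearly Gaussian.* We have $\sigma\ge n\lambda_d(\Lambda)$. By Lemma 3.1(2), each $t_i$, and hence each $f_i$, is $2^{-n}$-close to uniform. The same fact for the lattice $\mathbb Z$ shows that $w$ is $2^{-\Omega(n)}$-close to $\mathcal N(0,I_n)$. So $F$ returns a vector satisfying (5) with probability at least $1/n-2^{-\Omega(n)}$.

*The output is short.* By (5), $\langle f,z\rangle$ is within $q^{-d}$ of an integer. So for each $j\le d$, the number $q^{j-1}\langle f,z\rangle$ is within $1/q$ of an integer. The fractional part of $q^{j-1}f_i$ differs from $t_{ij}$ by less than $1/q$. Hence every coordinate of $B^{-1}Y$ is within $(1+\|z\|_1)/q\le2^{1-p}$ of an integer. Except with probability $2^{-\Omega(n)}$, all $\|y_i\|\le n\sigma$, and then
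$$\|y\|\le2^{2p}n\sigma+d\mu2^{1-p}\le\mu/n.$$

*The output avoids $H$.* Condition on the $t_i$, the $U_i$, $w$, and the coins of $F$. This fixes $z$ and $y-Y$. The $y_i$ remain independent, each supported on a coset of $\Lambda$ with weights $\psi(u)=e^{-\|u\|^2/(2\sigma^2)}$. Choose $i$ with $z_i\ne0$ and fix the other samples. Then $y\in H$ exactly when $y_i$ lies in a certain translate $H'$ of $H$.

There is $r\in\Lambda\setminus H$ with $\|r\|\le\lambda_d(\Lambda)\le\sigma$. For every $u$,
$$\psi(u+r)+\psi(u-r)\ge2e^{-1/2}\psi(u)\ge\psi(u).$$
The sets $H'$, $H'+r$ and $H'-r$ are disjoint, so $H'$ has conditional probability at most $1/2$. This proves the claim.

The SIVP algorithm now works in rounds. Let $N$ be its input length. A round runs $n^3N$ trials and collects independent outputs of length at most $\mu/n$. If it collects $d$ of them, Lemma 3.1(3) gives a basis of length at most $\mu/2$, and a new round begins. Otherwise the algorithm outputs its current basis.

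There are $O(N)$ rounds, because nonzero integer vectors have length at least $1$. While $\mu>2^{3p}\lambda_d(\Lambda)$, apply the claim to a hyperplane containing the vectors collected so far. Each block of $n^2N$ trials then adds a new vector except with probability $e^{-nN/3}$. So the final basis solves $\mathrm{SIVP}_{2^{3p}}$ except with probability $O(Nd\,e^{-nN/3})$. ∎

### Proof of Theorem 3.2

**Proving Part 1(a).** Apply Lemma 3.3(a) with $d=n-1$ and $\gamma=1$, letting the attacker compute the trapdoor itself. Then $M\ge n^{10(n-1)}\ge n^n$.

For the upper bound, every grid point of norm at most $3\sqrt n$ has mass at least $2^{-np-O(n)}$. There are therefore at most $2^{np+O(n)}$ such points, and a sample of size $2^{np+O(n)}$ contains all of them with probability $1-o(1)$. A consistent half space is then correct on every allowed perturbation of every $x$ with $\|x\|\le2\sqrt n$.

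**Proving Part 1(b) and the attack in Part 2(a).** Use Lemma 3.1(5) with $k=\lceil\log n\rceil$. Its cost is $\mathrm{poly}(n)$. It achieves $\gamma\le2^{p/4}$ in dimension
$$d=\lfloor\kappa'p\log n/\log\log n\rfloor$$
for a small absolute constant $\kappa'>0$. So the evasion attacker can compute the trapdoor in polynomial time and needs no state. Both cases of Lemma 3.3 apply, with $M\ge2^{pd/4}\ge M_-$.

**Proving Part 1(c) and the defense in Part 2(a).** Apply Lemma 3.4 with $d=\lceil\log^{2+\varepsilon/2}n\rceil$ and $s=0$. Then $2^{20pd}\le M_+$. Suppose some attack with polynomial-time $\mathsf A_2$ has success at least $C_0/n$ for infinitely many $n$. Taking such an $n$ as advice, we solve $\mathrm{SIVP}_\gamma$ at cost $\tau$ in infinitely many dimensions, with
$$\log\gamma\cdot\log\tau=O(\log^2n)=O\big(d^{4/(4+\varepsilon)}\big).$$
This contradicts Assumption B.

**Proving Part 2(b).** Take $\gamma=1$ and $d=\min\{n-1,\max\{2,\lceil\log m\rceil\}\}$. By Lemma 3.1(4), $\mathsf A_1$ can compute the trapdoor in time $2^{O(d)}\mathrm{poly}(n)\le\mathrm{poly}(n,m)$. It sends the trapdoor as its state.

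If $d<n-1$, then $M\ge2^d\ge m$. If $d=n-1$, then $M\ge n^n$. Thus Lemma 3.3(a) applies whenever $m\le n^n$. For larger $m$ we have $d=n-1$, and Lemma 3.3(b) applies with rate at most $n^{-n}$.

**Proving Part 3.** Assume (i), and without loss of generality let $\alpha\le1$. Apply Lemma 3.4 with $d=\lceil n^{\alpha/2}\rceil$ and $s=0$. Then $2^{20pd}\le2^{n^\alpha}$, and both the approximation factor and the cost are polynomial in $d$. This gives (ii), which implies (iii).

Now suppose (i) fails, so that $\mathrm{SIVP}_{d^{C'}}$ is solvable at polynomial cost for infinitely many $d$. Take $C=\max\{20,4C'\}$ and $n=d+1$. For these infinitely many $n$, Lemma 3.3(a) gives a polynomial-time attacker with success $1-O(1/n)$ against every learner with $m\le2^{p(n-1)/4}$. So (iii) fails. ∎

## 4 Extensions

The two lemmas also apply outside the setting of Theorem 3.2.

**Higher precision.** Let $p=\lceil n^\alpha\rceil$ with $0<\alpha<1$. Block reduction achieves $\gamma\le2^{p/4}$ in dimension $d=p$ at polynomial cost. So Lemma 3.3 gives a polynomial-time attacker that defeats every learner with $m\le2^{p^2/4}$. Under Assumption B, Lemma 3.4 with $d=\lceil p^{1+\varepsilon}\rceil$ shows that $2^{O(p^{2+\varepsilon})}$ examples suffice, for every small $\varepsilon>0$. The sample complexity against efficient evasion is therefore
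$$2^{p^{2\pm o(1)}},$$
compared with $2^{\Theta(np)}$ against unbounded evasion. In particular, a lower bound of $2^{\Omega(n)}$, as in DMM, holds against efficient attackers at $\sqrt n$ bits per coordinate. Under Assumption B it fails at $n^{1/2-\varepsilon}$ bits.

**Short states.** Let $p=\Theta(\log n)$, and limit the state to $s$ bits, where $\log^3n\le s\le n^{1-2\varepsilon}$. Let $\mathsf A_2$ be efficient, and let $\mathsf A_1$ be unbounded but leave the data intact. Lemma 3.3 with $\gamma=1$ and $d=\Theta(\sqrt{s/p})$ shows that $\log m=\Omega(\sqrt{sp})$ is necessary. Under Assumption B, Lemma 3.4 with $d=\lceil(ps)^{1+\varepsilon}\rceil$ shows that $\log m=O(p^{2+\varepsilon}s^{1+\varepsilon})$ suffices. So the logarithm of the sample complexity is polynomially related to the length of the state.

**Randomized predictors.** The attack of Lemma 3.3 can instead always output $y_{K/2}$. After the conditioning in that proof, the true label of this point is $+1$ with probability $\frac12\pm o(1)$. This gives success $\frac12-o(1)$ against randomized predictors, with no access to $h$. Random guessing shows that $\frac12$ is optimal.

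**Worst-case concepts.** Our upper bounds need the attacker to be fixed before the concept is drawn. By averaging in Lemma 3.3, every learner with $m\le n^n$ has a concept and a trapdoor on which the attack succeeds with probability $1-o(1)$. An attacker chosen after the concept can take that trapdoor as advice. For that order of quantifiers, the exponential lower bound holds even against polynomial-size circuits.

## 5 Conclusion and Open Questions

For typical Gaussian half spaces at logarithmic precision, the cost of robustness depends on what the evasion attacker can compute. Under Assumption B, it falls from $2^{\Theta(n\log n)}$ examples to $2^{\log^{3\pm o(1)}n}$ when the attacker runs in polynomial time. Beating the exponent $n\log n$ at all such precisions is equivalent to worst-case lattice hardness. The state in DMM's definition of hybrid attacks removes the whole saving.

**Open questions.** Our proofs need $\Omega(\log n)$ bits per coordinate. On the Boolean cube, the corresponding search problem is a local form of number partitioning, for which the known algorithmic and hardness exponents are $\log^2n$ and $\log^{3+\varepsilon}n$ (Karmarkar and Karp, 1982; Vafa and Vaikuntanathan, 2025). What is the sample complexity there?

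For states of $s$ bits, our bounds on $\log m$ are roughly $\sqrt s$ and $s$. It remains open whether a useful trapdoor can be much shorter than a lattice basis.

Finally, our learner depends on recovering a canonical description of the concept. We do not know whether a similar saving is possible for richer classes, such as neural networks.
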